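\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\link}{link}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ld}{^{\mathrm{L}}}
\newcommand{\emp}{^{\mathrm{E}}}

\title{A constant-factor approximation algorithm for mixed and windy
capacitated arc routing with dump site location}
\author{Claude}
\date{Autonomous unpublished manuscript}

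\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that the mixed and windy Capacitated Arc Routing Problem remains
constant-factor approximable when the vehicles unload at dump sites that must
be selected from candidates with arbitrary opening costs. In our model, sites
are uncapacitated, routes have no length limit, and travel costs do not depend
on the load. The algorithm is randomized and runs in expected polynomial time;
its factor is large. The result contrasts with facility location under
asymmetric distances, which is as hard to approximate as Set Cover. Its core
is a constant-factor rounding procedure for an asymmetric facility location
problem in which one also pays for repositioning the empty vehicles. If all
sites are free, then a simpler, deterministic algorithm has
factor~$5\alpha+18$, where $\alpha$ is the factor available for the metric
asymmetric Traveling Salesperson Problem.
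\end{abstract}

\section{Introduction}

Ghiani, Improta, and Laporte~\cite{GIL01} added \emph{intermediate facilities}
to the Capacitated Arc Routing Problem (CARP) of Golden and Wong~\cite{GW81}.
A typical application is waste collection: a full truck does not drive back to
its garage, but to a dump site, and then resumes its work. Where the dump
sites are thus has a large effect on the cost of the routes, and one would
like to choose sites and routes together.

\subsection{Dump sites in mixed and windy graphs}

Van Bevern, Komusiewicz, and Sorge~\cite{BKS17} gave approximation algorithms
for CARP in road networks with one-way streets and direction-dependent costs.
Such a network is a \emph{mixed graph} $G=(V,E,A)$ with undirected edges~$E$
and directed arcs~$A$. Moving from~$u$ to~$v$ along an edge or arc
costs~$c(u,v)$, which may differ from~$c(v,u)$; such costs are called
\emph{windy}. We refer to both edges and arcs as arcs. In their mixed and
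windy CARP (MWCARP), all unloading happens at one given depot. We ask whether
a comparable guarantee is possible when the places for unloading are part of
the solution.

\begin{problem}[MWCARP with dump site location (MWCARP-DS)]\leavevmode

\noindent\emph{Instance:} A mixed graph $G=(V,E,A)$, a depot $v_0\in V$,
travel costs $c\colon V\times V\to\mathbb N\cup\{0,\infty\}$, demands
$d\colon E\cup A\to\mathbb N\cup\{0\}$, a vehicle capacity~$Q$, and a set
$F\subseteq V$ of \emph{sites} with opening costs
$o\colon F\to\mathbb Q_{\ge0}$.

\noindent\emph{Task:} Find a set $S\subseteq F$ of \emph{open} sites and a
closed walk~$W$ that starts in~$v_0$ and consists of \emph{trips}
$W_1,\dots,W_r$ followed by a walk back to~$v_0$, such that
\begin{itemize}
\item each trip ends in an open site,
\item each arc with positive demand is \emph{served} by exactly one of the
  trips that traverse it,
\item each trip serves a total demand of at most~$Q$, and
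\item the sum of the opening cost~$o(S)$ and the travel cost~$c(W)$ is minimum.
\end{itemize}
\end{problem}

\noindent
One walk suffices to model a fleet of vehicles that leave and reach the depot
empty, since their routes can be concatenated. MWCARP is the case
$F=\{v_0\}$ and $o(v_0)=0$. In particular, MWCARP-DS generalizes the metric
asymmetric Traveling Salesperson Problem ($\triangle$-ATSP).

\subsection{An obstacle: facility location with asymmetric distances}

Location problems tend to lose their constant-factor approximations when
distances become asymmetric. Uncapacitated facility location then contains Set
Cover, and so it is NP-hard to approximate within $(1-\varepsilon)\ln n$ for
$n$~clients~\cite{DS14}. The asymmetric $k$-center problem has no
constant-factor approximation either, unless
$\mathrm{P}=\mathrm{NP}$~\cite{CGH05}.

Since our vehicles move along closed walks, one might try to select the sites
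by solving a facility location problem for the symmetric \emph{round-trip}
distances. This fails, because a vehicle need not return to where it collected
its load.

\begin{example}\label{ex:ring}
Take a directed cycle with $2n$~arcs of cost one. Every second vertex is a
site with opening cost one, and one of these vertices is the depot. Each other
vertex has a zero-cost loop with demand~$Q$. Opening all sites and driving one
lap costs~$3n$. However, the round-trip distance between any loop and any site
is~$2n$. The facility location problem for these distances is therefore solved
by opening only one site, after which every solution costs~$\Omega(n^2)$.
\end{example}

\noindent
The example also shows that errors in the selection of sites have global
effects. A single stretch of the cycle with $g$~loops and no open site forces
at least $g$~laps around the whole cycle. Hence, it is not enough that most of
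the demand is close to an open site.

\subsection{Our contributions}

We show that, despite this obstacle, choosing the sites costs only a constant
factor. Let $C$~denote the number of weakly connected components formed by the
arcs with positive demand.

\begin{theorem}\label{thm:main}
Let $\alpha$ be a nondecreasing function such that $n$-vertex $\triangle$-ATSP
has a polynomial-time $\alpha(n)$-approximation. Then MWCARP-DS has
\begin{enumerate}
\item[(i)] a deterministic polynomial-time $(5\alpha(C+1)+18)$-approximation
  if all opening costs are zero, and
\item[(ii)] a randomized $1.2\cdot10^5\cdot(\alpha(C+1)+4)$-approximation for
  arbitrary opening costs, which always meets this factor and runs in expected
  polynomial time.
\end{enumerate}
\end{theorem}

\noindent
Since $\triangle$-ATSP is constant-factor
approximable~\cite{STV20,TV22,Vyg26}, both factors can be taken to be absolute
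constants. We have not tried to make the one in~(ii) small. The result also
applies to a budget on the number of sites, if the budget may be exceeded by a
constant factor.

\begin{corollary}\label{cor:k}
Given an MWCARP-DS instance and an integer $k\ge1$, one can find, in expected
polynomial time, a solution with $O(k)$~open sites whose travel cost is within
a constant factor of the least travel cost possible with at most $k$~open
sites.
\end{corollary}

\noindent
Most of our work goes into the following pure location problem. One may think
of a full truckload waiting at each of $\ell$~points. Let $\dist(u,v)$ be the
least cost of a walk from~$u$ to~$v$, and let
\[
  \dist_S(u,v):=\min_{f\in S}\bigl(\dist(u,f)+\dist(f,v)\bigr).
\]

\begin{problem}[Full-Load Site Selection (FLSS)]\leavevmode

\noindent\emph{Instance:} A mixed graph with windy costs and finite distances,
not necessarily distinct vertices $u_1,\dots,u_\ell$, and a nonempty set~$F$
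of sites with opening costs~$o$.

\noindent\emph{Task:} Find a nonempty set $S\subseteq F$ and a
permutation~$\sigma$ of $\{1,\dots,\ell\}$ that minimize
$o(S)+\sum_{i=1}^{\ell}\dist_S(u_i,u_{\sigma(i)})$.
\end{problem}

\begin{theorem}\label{thm:flss}
For any FLSS instance, one can compute, in expected polynomial time, a
solution that costs at most $37\,680$ times the optimum of the linear
relaxation~\eqref{eq:lp} below.
\end{theorem}

\noindent
Without the term $\dist(f,v)$ in the definition of $\dist_S$, FLSS would be
exactly asymmetric facility location. Thus, charging for the journeys of the
empty vehicles turns a logarithmic approximation threshold into a constant
one. We prove Theorem~\ref{thm:flss} in Section~\ref{sec:flss}, and we derive
Theorem~\ref{thm:main} and Corollary~\ref{cor:k} in Section~\ref{sec:carp}.

\subsection{Related work}

Routing with intermediate stops, with and without location decisions, has
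mainly been approached by heuristics and exact methods; see the survey of
Schiffer et al.~\cite{SSWL19} and, for mixed graphs, Willemse and
Joubert~\cite{WJ16}. We know of no earlier approximation guarantee for
MWCARP-DS in directed graphs, even with free sites. The closest guarantees are
of two kinds.

\begin{description}
\item[Symmetric distances.] Constant factors are known for capacitated routing
  from several given depots~\cite{LS90}, for capacitated network design and
  routing with opening costs~\cite{RS06,HKM13}, and for placing
  $k$~depots~\cite{GN11}. More recent work treats capacitated
  facilities~\cite{CDM21,ZX26}. A standard lower bound in this setting charges
  each unit of demand for its share of a round trip to the nearest open
  facility. Example~\ref{ex:ring} shows that this bound is invalid for our
  problem.
\item[Asymmetric distances and given depots.] Van Bevern et al.~\cite{BKS17}
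  obtained the factor $8\alpha(C+1)+27$ for MWCARP. Christalla and
  Traub~\cite{CT26} gave a constant-factor approximation for ATSP with several
  given depots, which has neither capacities nor opening costs.
\end{description}

\noindent
Our reduction to FLSS uses two ideas of van Bevern et al.~\cite{BKS17}: their
giant tour, and their use of Hall's theorem to match pairs of tour segments to
vehicles of an optimal solution. We add the observation that the matched arcs
can be linked in the order of the optimal solution, which accounts for the
empty vehicles.

For Theorem~\ref{thm:flss}, we use the filtering technique of Lin and
Vitter~\cite{LV92}. Our sampling estimate is of the kind known for the cut
norm~\cite{AFKK03}, and we prove it by symmetrization and contraction, as
Rudelson and Vershynin~\cite{RV07} do for random submatrices. Removing violated
cuts until a flow exists resembles expander trimming~\cite{SW19}. To our
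knowledge, the decomposition into \emph{districts} that combines these tools
is new.

\section{Preliminaries}

Arcs with positive demand are \emph{demand arcs}. We assume that MWCARP-DS
instances are feasible and have at least one demand arc. We delete all
vertices other than the depot that lie on no closed walk of finite cost
through the depot. Then all distances are finite. They satisfy the triangle
inequality.

For a vector~$q$ and a set~$U$, we write $q(U):=\sum_{i\in U}q_i$. For a
matrix~$P$, we write $P(U,U'):=\sum_{i\in U}\sum_{j\in U'}P(i,j)$. A flow in a
network with node supplies is \emph{feasible} if it respects the arc
capacities and the net outflow of each node equals its supply. If the supplies
sum to zero, then one maximum flow computation finds either a feasible flow or
a node set whose total supply exceeds the capacity of the arcs leaving it.

Besides Hall's theorem, we use the following two results.

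\begin{proposition}[van Bevern et al.~{\cite[Theorem~1.7(ii)]{BKS17}}]
\label{prop:giant}
Let $\alpha$ be as in Theorem~\ref{thm:main}. Given a mixed graph with windy
costs and a set of required arcs forming at most $C'$~weakly connected
components, one can compute, in polynomial time, a closed walk that traverses
all required arcs and costs at most $\alpha(C')+3$ times as much as a cheapest
such walk.
\end{proposition}

\begin{proposition}[Contraction principle~\cite{LT91}, in the form
of~{\cite[Lemma~26.9]{SB14}}]\label{prop:contraction}
Let $K\subseteq\mathbb R^N$ be bounded and nonempty, let
$\varphi_1,\dots,\varphi_N\colon\mathbb R\to\mathbb R$ be $1$-Lipschitz, and
let $\varepsilon_1,\dots,\varepsilon_N\in\{-1,1\}$ be independent uniform
signs. Then
\[
  \Ex\sup_{z\in K}\sum_{k=1}^N\varepsilon_k\varphi_k(z_k)
  \le\Ex\sup_{z\in K}\sum_{k=1}^N\varepsilon_kz_k.
\]
\end{proposition}

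\section{Full-Load Site Selection}\label{sec:flss}

In this section, we prove Theorem~\ref{thm:flss}. Let $J:=\{1,\dots,\ell\}$ be
the set of \emph{points}. In distances, we write~$i$ for~$u_i$.

Section~\ref{sec:given} expresses the cost of a set of sites as a flow
problem. Section~\ref{sec:lp} turns a fractional solution into a
circulation~$P$ on the points and gives each point a budget.
Sections~\ref{sec:sampling} and~\ref{sec:district} show that every point set
that $P$~rarely leaves contains a \emph{district}. Informally, this is a
nonempty subset that pays for some sites from its own budget and can dispose
of its loads using only these sites and its own part of~$P$.
Section~\ref{sec:assemble} removes districts until the loads of all remaining
points can be moved to districts along~$P$.

\subsection{Special case: The open sites are given}\label{sec:given}

For a nonempty set $S\subseteq F$, let
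$\link(S):=\min_\sigma\sum_{i\in J}\dist_S(i,\sigma(i))$. Finding a minimizing
permutation~$\sigma$ is an assignment problem and takes polynomial time. We
will bound $\link(S)$ using the following network.

\begin{definition}[Two-layer network]
The uncapacitated network~$N_S$ has, for each $i\in J$, a \emph{loaded}
node~$i\ld$ with supply~$1$ and an \emph{empty} node~$i\emp$ with supply~$-1$.
It has
\begin{itemize}
\item \emph{layer arcs} $(i\ld,j\ld)$ and $(i\emp,j\emp)$ of cost
  $\dist(i,j)$ for all $i\ne j$,
\item \emph{unloading arcs} $(i\ld,j\emp)$ of cost $\dist_S(i,j)$ for all
  $i,j$, and
\item \emph{idle arcs} $(i\emp,i\ld)$ of cost zero for all~$i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:flow}
Every feasible flow in~$N_S$, integral or not, costs at least $\link(S)$.
\end{lemma}

\begin{proof}
Since the supplies are integers, some cheapest feasible flow is integral. It
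decomposes into cycles and one path from~$i\ld$ to~$\sigma(i)\emp$ for
each~$i\in J$, where $\sigma$~is a permutation. Each of these paths contains
an unloading arc. It thus corresponds to a walk of the same cost from~$u_i$
to~$u_{\sigma(i)}$ through a site in~$S$, and it costs at least
$\dist_S(i,\sigma(i))$.
\end{proof}

\subsection{Prices and budgets}\label{sec:lp}

Consider the following linear program.
\begin{equation}\label{eq:lp}\tag{LP}
\begin{aligned}
\text{minimize}\quad&\sum_{f\in F}o(f)y_f+\sum_{i\in J}\sum_{f\in F}
  \bigl(\dist(i,f)x^+_{if}+\dist(f,i)x^-_{if}\bigr)\\
\text{subject to}\quad&\sum_{f\in F}x^+_{if}=\sum_{f\in F}x^-_{if}=1
  \qquad\text{for } i\in J,\\
&\sum_{i\in J}x^+_{if}=\sum_{i\in J}x^-_{if}
  \qquad\text{for } f\in F,\\
&0\le x^+_{if},\,x^-_{if}\le y_f\le1
  \qquad\text{for } i\in J,\ f\in F.
\end{aligned}
\end{equation}
It is a relaxation of FLSS: $y_f$~indicates that $f$~is open, $x^+_{if}$~that
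the load of~$i$ goes to~$f$, and $x^-_{if}$~that the vehicle arriving at~$i$
comes from~$f$.

Fix an optimal solution, let $L$~be its value, and discard each site~$f$ with
$\sum_ix^+_{if}=0$. For the remaining sites, define
\[
  a_{if}:=x^+_{if}/y_f,\qquad b_{if}:=x^-_{if}/y_f,\qquad
  m_f:=\sum_{i\in J}a_{if}=\sum_{i\in J}b_{if}>0.
\]
Then
\begin{equation}\label{eq:ab}
  a_{if},b_{if}\in[0,1]\qquad\text{and}\qquad
  \sum_{f}y_fa_{if}=\sum_fy_fb_{if}=1.
\end{equation}
The \emph{full cost}~$\gamma_f$ and the \emph{price}~$p_f$ of a site~$f$, and
the \emph{budget}~$q_i$ of a point~$i$, are
\[
  \gamma_f:=o(f)+\sum_{i\in J}\bigl(a_{if}\dist(i,f)+b_{if}\dist(f,i)\bigr),
  \qquad p_f:=\frac{\gamma_f}{m_f},\qquad
  q_i:=\sum_fy_fa_{if}p_f.
\]
They satisfy
\begin{equation}\label{eq:budget}
  q(J)=\sum_fy_f\gamma_f\le L
\end{equation}
and
\begin{equation}\label{eq:through}
  \sum_{i,j\in J}\frac{a_{if}b_{jf}}{m_f}
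  \bigl(\dist(i,f)+\dist(f,j)\bigr)=\gamma_f-o(f).
\end{equation}

The fractional solution moves vehicles between the points according to the
matrix
\[
  P(i,j):=\sum_fy_f\frac{a_{if}b_{jf}}{m_f}.
\]
By~\eqref{eq:ab}, every row and every column of~$P$ sums to one, so $P$~is a
circulation on~$J$. By \eqref{eq:budget}, \eqref{eq:through}, and the triangle
inequality, $\sum_{i,j}P(i,j)\dist(i,j)\le L$. The next lemma allows us to use
the arcs of~$P$ in both directions. This is where we profit from the fact that
\eqref{eq:lp} pays for the empty vehicles.

\begin{lemma}\label{lem:reverse}
Let $\kappa\ge0$ and let $g$~be a flow on the complete directed graph on~$J$
such that $0\le g(i,j)\le\kappa(P(i,j)+P(j,i))$ for all $i\ne j$. Then there
is a nonnegative flow~$g'$ that has the same net outflow as~$g$ at each point
and satisfies $\sum_{i\ne j}g'(i,j)\dist(i,j)\le2\kappa L$.
\end{lemma}

\begin{proof}
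Write $g=g_1+g_2$ with $0\le g_1(i,j)\le\kappa P(i,j)$ and
$0\le g_2(i,j)\le\kappa P(j,i)$. Let
$g'(i,j):=\kappa P(i,j)+g_1(i,j)-g_2(j,i)$. Since $P$~is a circulation, the
net outflows of $g$ and~$g'$ agree. Moreover,
$0\le g'(i,j)\le2\kappa P(i,j)$.
\end{proof}

A point should only pay for sites that it can afford. Thus, let
$\bar a_{if}:=a_{if}$ if $p_f\le2q_i$, and let $\bar a_{if}:=0$ otherwise.
Define
\[
  M_f(i,j):=\frac{\bar a_{if}b_{jf}}{m_f}\qquad\text{and}\qquad
  M:=\sum_fy_fM_f.
\]
Then $M\le P$ entrywise. The budget~$q_i$ is the mean price under the
probability distribution $(y_fa_{if})_f$. By Markov's inequality, each row of
$P-M$ therefore sums to at most~$1/2$, and
\begin{equation}\label{eq:filter}
  M(U,U)\ge P(U,U)-|U|/2\qquad\text{for all }U\subseteq J.
\end{equation}

\subsection{Sampling sites}\label{sec:sampling}

Let $t:=900$. A \emph{sample} consists of independent random variables
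$\xi_{sf}\in\{0,1\}$ with $\Ex\,\xi_{sf}=y_f$, one for each
$s\in\{1,\dots,t\}$ and each site~$f$. We let
\[
  n_f:=\sum_{s=1}^t\xi_{sf}\qquad\text{and}\qquad
  \widehat M:=\frac1t\sum_fn_fM_f.
\]
A sample may contain far fewer sites than there are points, which rules out a
union bound over all point sets. Nevertheless, $\widehat M$ is nearly as large
as~$M$ inside the parts of \emph{every} partition. The error does not depend
on the numbers~$m_f$, which may vary widely.

\begin{lemma}\label{lem:sampling}
Fix $U\subseteq J$. Let $\Delta$ be the maximum of
$\sum_r\bigl(M(H_r,H_r)-\widehat M(H_r,H_r)\bigr)$ over all, possibly empty,
families of pairwise disjoint sets $H_r\subseteq U$. Then $\Delta\ge0$ and
$\Ex\,\Delta\le8|U|/\sqrt t$.
\end{lemma}

\begin{proof}
The empty family shows $\Delta\ge0$. In the following, $h$~ranges over the
vectors in $[-1,1]^J$ that vanish outside of~$U$. Given a family $(H_r)$, let
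$h$~take one independent uniform sign on each set~$H_r$ and be zero elsewhere.
The mean of $h^\top(M-\widehat M)h$ over these signs is the sum in the
statement. Hence,
\[
  t\Delta\le\sup_h\sum_{s,f}(y_f-\xi_{sf})\,h^\top M_fh.
\]
Let $\xi'$ be an independent copy of~$\xi$ and let $\varepsilon_{sf}$ be
independent uniform signs. By Jensen's inequality, replacing $y_f$
by~$\xi'_{sf}$ does not decrease the expectation of the right-hand side. The
differences $\xi'_{sf}-\xi_{sf}$ are independent and symmetric, so we may then
multiply them by~$\varepsilon_{sf}$. Splitting the supremum into one
for~$\xi'$ and one for~$\xi$ yields
\begin{equation}\label{eq:sym}
  t\,\Ex\,\Delta\le
  2\,\Ex\sup_h\sum_{s,f}\varepsilon_{sf}\xi_{sf}\,h^\top M_fh.
\end{equation}

We now use that $M_f$ has rank at most one. Consider the linear forms
\[
  z_f^\pm(h):=\sum_{i\in U}\frac{\bar a_{if}\pm b_{if}}2\,h_i.
\]
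They satisfy $|z_f^\pm(h)|\le m_f$ and
$h^\top M_fh=(z_f^+(h)^2-z_f^-(h)^2)/m_f$. The function
$\varphi_f(z):=\min\{z^2,m_f^2\}/(2m_f)$ is $1$-Lipschitz and, since
$\xi_{sf}\in\{0,1\}$,
\[
  \xi_{sf}\,h^\top M_fh
  =2\varphi_f\bigl(\xi_{sf}z_f^+(h)\bigr)-2\varphi_f\bigl(\xi_{sf}z_f^-(h)\bigr).
\]
Split the supremum in~\eqref{eq:sym} accordingly, condition on~$\xi$, and
apply Proposition~\ref{prop:contraction} once with the functions~$\varphi_f$
and once with the functions~$-\varphi_f$. This gives
\[
  t\,\Ex\,\Delta
  \le4\sum_{\pm}\Ex\sup_h\sum_{s,f}\varepsilon_{sf}\xi_{sf}z_f^\pm(h)
  =4\sum_\pm\sum_{i\in U}\Ex\,\biggl|\sum_{s,f}\varepsilon_{sf}\xi_{sf}
    \frac{\bar a_{if}\pm b_{if}}2\biggr|.
\]
By~\eqref{eq:ab}, the second moment of the innermost sum is
\[
  t\sum_fy_f\Bigl(\frac{\bar a_{if}\pm b_{if}}2\Bigr)^2
  \le t\sum_fy_f\frac{a_{if}+b_{if}}2=t.
\]
Thus, each of the $2|U|$~expectations is at most~$\sqrt t$, and
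$t\,\Ex\,\Delta\le8|U|\sqrt t$.
\end{proof}

\subsection{Finding one district}\label{sec:district}

\begin{definition}[District]\label{def:district}
Let $D\subseteq J$ and let $\nu$~assign a nonnegative integer~$\nu_f$ to each
site~$f$. The network $N(D,\nu)$ has the nodes~$i\ld$ with supply~$1$
and~$i\emp$ with supply~$-1$ for $i\in D$. For $i,j\in D$, it has
\begin{itemize}
\item the layer arcs $(i\ld,j\ld)$ and $(i\emp,j\emp)$ if $i\ne j$, each with
  capacity $20(P(i,j)+P(j,i))$, and
\item the unloading arc $(i\ld,j\emp)$ with capacity
  $\frac{20}t\sum_f\nu_fM_f(i,j)$.
\end{itemize}
We call $(D,\nu)$ a \emph{district} if $D\ne\emptyset$,
\begin{enumerate}
\item[(i)] $N(D,\nu)$ has a feasible flow, and
\item[(ii)] $\sum_f\nu_f\gamma_f\le40t\cdot q(D)$.
\end{enumerate}
\end{definition}

\noindent
If (i) fails, then some subset of~$D$ is poorly connected to the rest and
poorly provided with sites. For $H\subseteq D$, let
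$\cut_D(H):=P(H,D\setminus H)+P(D\setminus H,H)$.

\begin{lemma}\label{lem:cut}
If $N(D,\nu)$ has no feasible flow, then one can find, in polynomial time, a
nonempty set $H\subseteq D$ such that
\begin{equation}\label{eq:violated}
  \cut_D(H)+\frac1t\sum_f\nu_fM_f(H,H)<\frac{|H|}{20}.
\end{equation}
\end{lemma}

\begin{proof}
We find a node set $\{i\ld\mid i\in B_1\}\cup\{i\emp\mid i\in B_2\}$ whose
supply exceeds the capacity leaving it, that is,
\[
  |B_1|-|B_2|>20\Bigl(\cut_D(B_1)+\cut_D(B_2)
  +\frac1t\sum_f\nu_fM_f(B_1,D\setminus B_2)\Bigr).
\]
Let $H:=B_1\setminus B_2$. Then $|H|\ge|B_1|-|B_2|>0$. Two points separated
by~$H$ are separated by $B_1$ or by~$B_2$, so
$\cut_D(H)\le\cut_D(B_1)+\cut_D(B_2)$. Finally,
$M_f(H,H)\le M_f(B_1,D\setminus B_2)$.
\end{proof}

Algorithm~\ref{alg:district} draws a sample and removes such sets from a given
set~$U$ until a feasible flow exists. To ensure~(ii), it only uses sites for
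which the remaining points can pay. Given $U$ and a sample, let
$e_i:=\sum_fn_f\bar a_{if}$, and let $O:=\{i\in U\mid e_i>2t\}$ be the set of
\emph{overcharged} points. A site~$f$ is \emph{funded} by $D\subseteq U$ if
\[
  \sum_{i\in D\setminus O}\bar a_{if}\ge m_f/10.
\]
Let $n^D_f:=n_f$ if $f$~is funded by~$D$, and let $n^D_f:=0$ otherwise.

\begin{algorithm}[t]
\KwIn{A nonempty set $U\subseteq J$ with $P(U,U)\ge0.95|U|$.}
\KwOut{A district $(D,\nu)$ with $D\subseteq U$.}
\Repeat{$D\ne\emptyset$}{
  draw a new sample and set $D\gets U$\;
  \While{$D\ne\emptyset$ and $N(D,n^D)$ has no feasible flow}{
    $D\gets D\setminus H$, where $H$ is given by Lemma~\ref{lem:cut} for
    $\nu=n^D$\;
  }
}
\Return{$(D,n^D)$}\;
\caption{Algorithm for the proof of Lemma~\ref{lem:district}.}
\label{alg:district}
\end{algorithm}

\begin{lemma}\label{lem:district}
Given a nonempty set $U\subseteq J$ with $P(U,U)\ge0.95|U|$,
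Algorithm~\ref{alg:district} returns a district $(D,\nu)$ with $D\subseteq U$
in expected polynomial time.
\end{lemma}

\begin{proof}
We first check the output. It satisfies Definition~\ref{def:district}(i) by
construction. Recall that $\bar a_{if}>0$ implies $p_f\le2q_i$. Hence, each
site~$f$ funded by~$D$ satisfies
\[
  \gamma_f=p_fm_f\le10\sum_{i\in D\setminus O}\bar a_{if}p_f
  \le20\sum_{i\in D\setminus O}\bar a_{if}q_i.
\]
It follows that
$\sum_fn_f^D\gamma_f\le20\sum_{i\in D\setminus O}e_iq_i\le40t\cdot q(D)$,
which is~(ii).

Each iteration of the outer loop makes at most $|U|$~maximum flow
computations. It remains to show that it ends with $D\ne\emptyset$ with
constant probability. Let $\Delta$ be as in Lemma~\ref{lem:sampling} and let
\[
  X:=\frac1t\sum_{i\in O}e_i\qquad\text{and}\qquad
  Y:=\frac1t\sum_fn_f\sum_{j\in U}b_{jf}.
\]
Call the sample \emph{good} if $\Delta+X+Y/10\le0.4|U|$.

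\emph{A sample is good with probability at least $3/40$.}
By~\eqref{eq:ab}, $\Ex\,Y=|U|$. Each~$e_i$ is a sum of independent variables
with values in~$[0,1]$ and has mean $\mu_i\le t$. Its variance is therefore at
most~$t$. If $e_i>2t$, then $e_i\le2(e_i-\mu_i)\le2(e_i-\mu_i)^2/t$. Thus,
$\Ex\,X\le2|U|/t$. With Lemma~\ref{lem:sampling}, we get
\[
  \Ex\Bigl(\Delta+X+\frac Y{10}\Bigr)
  \le\Bigl(\frac8{30}+\frac2{900}+\frac1{10}\Bigr)|U|<0.37|U|.
\]
The claim follows from Markov's inequality.

\emph{A good sample yields $D\ne\emptyset$.}
Suppose that the inner loop removes all of~$U$. Let $H_1,\dots,H_k$ be the
removed sets in order, and let $D_r:=H_r\cup\dots\cup H_k$ be the value of~$D$
just before $H_r$~is removed. Summing~\eqref{eq:violated} gives
\begin{equation}\label{eq:sum}
  \sum_r\cut_{D_r}(H_r)+\frac1t\sum_r\sum_fn_f^{D_r}M_f(H_r,H_r)<0.05|U|.
\end{equation}
We bound what is lost by ignoring unfunded sites. Consider a site~$f$ that is
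not funded by some~$D_r$, and let $r(f)$~be the least such~$r$. All sets~$H_r$
with $r\ge r(f)$ lie in~$D_{r(f)}$. Using $\sum_{j\in U}b_{jf}\le m_f$, we get
\[
  \sum_{r\ge r(f)}M_f(H_r,H_r)
  \le\frac1{m_f}\sum_{i\in D_{r(f)}}\bar a_{if}\sum_{j\in U}b_{jf}
  \le\sum_{i\in O}\bar a_{if}+\frac1{10}\sum_{j\in U}b_{jf}.
\]
Multiplying by $n_f/t$ and summing over these sites shows
\begin{equation}\label{eq:unfunded}
  \sum_r\widehat M(H_r,H_r)
  \le\frac1t\sum_r\sum_fn_f^{D_r}M_f(H_r,H_r)+X+\frac Y{10}.
\end{equation}
Each ordered pair of points from two different sets $H_r$ and~$H_{r'}$ with
$r<r'$ is counted in $\cut_{D_r}(H_r)$. Using \eqref{eq:filter}, $M\le P$, the
definition of~$\Delta$, \eqref{eq:unfunded}, and~\eqref{eq:sum}, in this
order, we obtain
\begin{align*}
  0.45|U|\le M(U,U)
  &\le\sum_r\cut_{D_r}(H_r)+\sum_rM(H_r,H_r)\\
  &\le\sum_r\cut_{D_r}(H_r)+\sum_r\widehat M(H_r,H_r)+\Delta\\
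  &<0.05|U|+X+Y/10+\Delta.
\end{align*}
Hence, the sample is not good.
\end{proof}

\noindent
The district may be only a small part of~$U$. This does no harm, since it
spends no budget of other points and uses no entry of~$P$ outside
of~$D\times D$. We can therefore apply Lemma~\ref{lem:district} as often as we
like without accumulating losses.

\subsection{Combining the districts}\label{sec:assemble}

A \emph{drain} of a set $Z\subseteq J$ is a flow~$\psi$ on the arcs~$(i,j)$
with $i\in Z$ and $j\in J\setminus\{i\}$ such that
$0\le\psi(i,j)\le20P(i,j)$ and each point of~$Z$ has net outflow one. The
points outside of~$Z$ act as sinks. One maximum flow computation finds either
a drain or a set $U\subseteq Z$ with $20P(U,J\setminus U)<|U|$. Since the rows
of~$P$ sum to one, such a set is nonempty and satisfies $P(U,U)>0.95|U|$. It
is thus a valid input for Algorithm~\ref{alg:district}, which leads to
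Algorithm~\ref{alg:flss}.

\begin{algorithm}[t]
\KwIn{An FLSS instance.}
\KwOut{A feasible solution.}
solve~\eqref{eq:lp}, compute~$P$, and set $Z\gets J$ and $S\gets\emptyset$\;
\While{$Z$ has no drain}{
  $U\gets{}$a subset of~$Z$ with $20P(U,J\setminus U)<|U|$\;
  $(D,\nu)\gets{}$the result of Algorithm~\ref{alg:district} for~$U$\;
  $Z\gets Z\setminus D$ and $S\gets S\cup\{f\mid\nu_f\ge1\}$\;
}
\Return{$S$ and a permutation attaining $\link(S)$}\;
\caption{Algorithm for the proof of Theorem~\ref{thm:flss}.}
\label{alg:flss}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:flss}]
Algorithm~\ref{alg:flss} finds at most~$\ell$ districts, so it runs in
expected polynomial time by Lemma~\ref{lem:district}. It finds at least one
because $J$~has no drain. The feasible flow of a district uses an unloading
arc, and hence $S\ne\emptyset$.

The point sets of the districts and the final set~$Z$ partition~$J$. Let
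$\psi$ be a drain of~$Z$ and let $\lambda_j$ be the amount that it delivers
to~$j\notin Z$. Since the columns of~$P$ sum to one, $0\le\lambda_j\le20$.
Consider the sum of the following flows in~$N_S$:
\begin{itemize}
\item the drain~$\psi$ in the loaded layer,
\item the drain~$\psi$, with all arcs reversed, in the empty layer,
\item $21$~times a feasible flow of $N(D,\nu)$ for each district $(D,\nu)$,
  and
\item $20-\lambda_j$~units on the idle arc $(j\emp,j\ld)$ for each $j\notin Z$.
\end{itemize}
For $i\in Z$, the net outflows of $i\ld$ and~$i\emp$ are $1$ and~$-1$. For
$j\notin Z$, the net outflow of~$j\ld$ is $21-\lambda_j-(20-\lambda_j)=1$, and
that of~$j\emp$ is~$-1$. Thus, the sum is feasible.

In either layer, the flow from~$i$ to~$j$ is at most $420(P(i,j)+P(j,i))$:
a pair within a district only carries the flow of that district, and any other
pair only carries flow of the drain. By Lemma~\ref{lem:reverse}, we can replace
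the flow on the layer arcs by one of total cost at most
$2\cdot840L=1680L$ without affecting feasibility.

Now consider a district $(D,\nu)$. Each site~$f$ with $\nu_f\ge1$ is open, so
$\dist_S(i,j)\le\dist(i,f)+\dist(f,j)$. By~\eqref{eq:through}, the flow on the
unloading arcs of this district costs at most
\[
  \frac{420}t\sum_f\nu_f\sum_{i,j\in D}M_f(i,j)
  \bigl(\dist(i,f)+\dist(f,j)\bigr)
  \le\sum_f\nu_f\bigl(\gamma_f-o(f)\bigr).
\]
Opening its sites costs at most $\sum_f\nu_fo(f)$. By
Definition~\ref{def:district}(ii), the two costs together are at most
$40t\cdot q(D)=36\,000\,q(D)$. Summing over the disjoint districts and using
\eqref{eq:budget} and Lemma~\ref{lem:flow}, we conclude that
\[
  o(S)+\link(S)\le36\,000\,L+1680\,L=37\,680\,L.\qedhere
\]
\end{proof}

\section{Capacitated Arc Routing}\label{sec:carp}

We now reduce MWCARP-DS to FLSS. We cut a giant tour into truckloads and let
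the FLSS solution decide where to unload after each of them and with which one
to continue.

\paragraph{Splitting the giant tour.}
Let $T$ be a closed walk that starts in~$v_0$ and traverses all demand arcs.
Assign each demand arc to its first traversal. Walk along~$T$ and start a new
segment immediately before each arc whose assigned demand would raise the load
of the current segment above~$Q$. If the number of segments is even, then
append an empty one. We obtain $T=w_1w_2\cdots w_\ell$ with $\ell=2k+1$ such
that
\begin{itemize}
\item each segment~$w_j$ has load at most~$Q$, and
\item for $i\in\{1,\dots,k\}$, the \emph{pair} $w_{2i-1}w_{2i}$ has load
  greater than~$Q$.
\end{itemize}
Let $u_j$ be the end point of~$w_j$, so that $u_\ell=v_0$. We denote by~$I_T$
the FLSS instance with the vertices $u_1,\dots,u_\ell$ and the given graph,
sites, and opening costs.

\begin{lemma}\label{lem:lift}
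A solution $(S,\sigma)$ for~$I_T$ can be turned, in polynomial time, into an
MWCARP-DS solution with the open sites~$S$ and travel cost
$2c(T)+\sum_j\dist_S(u_j,u_{\sigma(j)})$.
\end{lemma}

\begin{proof}
After serving~$w_j$, drive from~$u_j$ through an open site
to~$u_{\sigma(j)}$ at cost $\dist_S(u_j,u_{\sigma(j)})$, unloading on the
way. Continue with the segment~$w_{\sigma(j)+1}$, which starts there (where
$w_{\ell+1}:=w_1$). Since $\sigma$~is a permutation, this arranges the
segments into closed walks that contain each segment once. Each of these walks
can be started empty at a vertex of~$T$ and returns there empty. Traverse~$T$
once more from the depot, without serving anything, and insert each of the
closed walks at its starting vertex. At most one segment is served before the
first unloading or between two consecutive ones, and none after the last.
\end{proof}

\noindent
It remains to show that $I_T$~has a cheap solution. The first step of the
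proof is the pivot argument of van Bevern et al.~\cite[Lemma~4.7]{BKS17}.

\begin{lemma}\label{lem:pivot}
For every MWCARP-DS solution $(S,W)$, there is a permutation~$\sigma$ such
that $\sum_j\dist_S(u_j,u_{\sigma(j)})\le3c(T)+3c(W)$.
\end{lemma}

\begin{proof}
Let $\sigma(\ell):=\ell$. Since $W$~is a closed walk through $u_\ell=v_0$ and
an open site, this contributes at most~$c(W)$. If $k=0$, then we are done.

Otherwise, any $h$~pairs have a total load of at least~$hQ$, so their demand
arcs are served by at least $h$~trips of~$W$. By Hall's theorem, we can choose
one demand arc assigned to each pair such that the chosen arcs are served by
distinct trips. Let $z_i$ be an end vertex of the arc chosen for the $i$-th
pair. Regardless of the directions in which $T$ and~$W$ traverse this arc,
$z_i$~occurs on $w_{2i-1}w_{2i}$ and on the trip serving the arc. Fix one such
occurrence on each of the two walks. From now on, the indices of pairs are
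taken modulo~$k$, with representatives in $\{1,\dots,k\}$.

Order $z_1,\dots,z_k$ cyclically according to their trips, and let
$z_{\rho(i)}$ be the successor of~$z_i$. The part of~$W$ from~$z_i$
to~$z_{\rho(i)}$, which is a full lap if $k=1$, contains the end of a trip and
hence an open site. These parts partition~$W$, so
\begin{equation}\label{eq:W}
  \sum_{i=1}^k\dist_S(z_i,z_{\rho(i)})\le c(W).
\end{equation}
Let $\tau_i$ be the cost of the part of~$T$ from~$z_i$ to~$z_{i+1}$, again a
full lap if $k=1$. Then $\sum_i\tau_i=c(T)$. Following~$T$, we meet~$u_{2i}$
between $z_i$ and~$z_{i+1}$, and we meet~$u_{2i-1}$ on the way from~$z_{i-1}$
via~$z_i$ to~$z_{i+1}$. Therefore,
\begin{align}
  \dist(z_i,u_{2i})+\dist(u_{2i},z_{i+1})&\le\tau_i,\label{eq:even}\\
  \dist(z_{i-1},u_{2i-1})+\dist(u_{2i-1},z_{i+1})
    &\le\tau_{i-1}+\tau_i.\label{eq:odd}
\end{align}

For each~$i$, let $i':=\rho(i+1)$ and $i'':=i'+1$. Both $i\mapsto i'$ and
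$i\mapsto i''$ are permutations of $\{1,\dots,k\}$. Thus, setting
$\sigma(2i):=2i'$ and $\sigma(2i-1):=2i''-1$ completes~$\sigma$ to a
permutation. By the triangle inequality,
\begin{align*}
  \dist_S(u_{2i},u_{2i'})
  &\le\dist(u_{2i},z_{i+1})+\dist_S(z_{i+1},z_{i'})+\dist(z_{i'},u_{2i'}),\\
  \dist_S(u_{2i-1},u_{2i''-1})
  &\le\dist(u_{2i-1},z_{i+1})+\dist_S(z_{i+1},z_{i'})
    +\dist(z_{i''-1},u_{2i''-1}).
\end{align*}
Summed over~$i$, the first line is at most $c(T)+c(W)$ by \eqref{eq:W}
and~\eqref{eq:even}. The second is at most $2c(T)+c(W)$ by \eqref{eq:W}
and~\eqref{eq:odd}.
\end{proof}

\noindent
Our main result now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(S^*,W^*)$ be an optimal solution, let $\mathrm{OPT}$ be its cost, and
let $\beta:=\alpha(C+1)+3$. Apply Proposition~\ref{prop:giant} to the demand
arcs together with an auxiliary zero-cost loop at~$v_0$. Since $W^*$~visits
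the depot and all demand arcs, this yields a giant tour~$T$ with
$c(T)\le\beta c(W^*)$. By Lemma~\ref{lem:pivot}, the optimum of~$I_T$ is at
most
\[
  o(S^*)+3c(T)+3c(W^*)\le(3\beta+3)\,\mathrm{OPT}.
\]

(i) If all opening costs are zero, then we solve~$I_T$ optimally by opening
all sites and solving an assignment problem. Lemma~\ref{lem:lift} gives a
solution of cost at most $(5\beta+3)\,\mathrm{OPT}$, and
$5\beta+3=5\alpha(C+1)+18$.

(ii) In general, we apply Theorem~\ref{thm:flss} to~$I_T$ and then
Lemma~\ref{lem:lift}. The resulting factor is at most
$2\beta+37\,680\,(3\beta+3)\le1.2\cdot10^5\,(\beta+1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Let $\kappa$ be the constant factor obtained from Theorem~\ref{thm:main}(ii)
and a constant-factor approximation for $\triangle$-ATSP. Let $R$ be the least
travel cost with at most $k$~open sites. It is an integer, and serving each
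demand arc by its own trip to one fixed site gives an upper bound~$\bar R$ of
polynomial encoding length. For $B=1/(2\kappa)$ and for each power of two~$B$
with $1\le B\le2\bar R$, run the algorithm with all opening costs set
to~$B/k$. Among the solutions that open at most $2\kappa k$~sites, return one
of least travel cost.

The solution for~$B$ has a total cost of at most $\kappa(B+R)$. If $R\ge1$,
then one of the values satisfies $R\le B\le2R$. Its solution opens at most
$2\kappa k$~sites and has travel cost at most~$3\kappa R$. If $R=0$, then the
solution for $B=1/(2\kappa)$ opens at most $\kappa k$~sites. Its travel cost
is at most~$1/2$ and hence zero.
\end{proof}

\section{Conclusion}

Up to a constant factor, choosing uncapacitated dump sites together with the
routes is no harder in mixed and windy graphs than finding a traveling
salesperson tour. The Set Cover hardness of asymmetric facility location does
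not carry over, because a solution also has to bring the emptied vehicles to
their next loads.

We have not implemented our algorithms. The one for free sites only needs a
giant tour, shortest paths, and one assignment problem, so it should be easy
to evaluate. In contrast, the factor in Theorem~\ref{thm:flss} is far too
large to be of practical use. It would be interesting to determine the
integrality gap of~\eqref{eq:lp} and to round it deterministically. Our proof
also does not handle hard limits on the amount that a site can accept.

We close with a question raised by Corollary~\ref{cor:k}. Is there a
constant-factor approximation that opens at most $k$~sites, or does an exact
budget bring back a barrier like that of the asymmetric $k$-center problem?

\end{document}
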